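# Cauchy–Schwarz and Bessel Inequalities for Sliced-Wasserstein Dependency, and the Size of Model-Free Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether the sliced-Wasserstein correlation of Li, Yu, and Meng (2023) obeys the two inequalities on which correlation screening rests. The Cauchy–Schwarz inequality bounds a single coefficient. Bessel's inequality bounds the sum of squared coefficients, and hence the number of features that must be kept. We prove that both hold, up to universal constants, if and only if the Wasserstein order is $p=1$. Only first moments are needed, and the response may have any dimension and any relation to the features. For $p>1$ the coefficient can grow polynomially with the dimension, and even for $p=1$ it can exceed one. A key step is an explicit two-sided formula for the dependency of a random vector with itself. As a consequence, the dimension reduction guarantee of Fan and Lv (2008) extends to arbitrary multivariate responses. The retained set has optimal size for Gaussian copula designs, and optimal size up to logarithms for log-concave designs.

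**KEYWORDS:** Model size; Multivariate response; Optimal transport; Random projection; Sure screening

## 1. Introduction

When features far outnumber observations, an analysis often begins by discarding most of them. Such a step should keep the informative features, and it should leave few enough for a second method to handle. Sure independence screening (Fan and Lv 2008) achieves both goals in linear models. Two properties of the Pearson correlation stand behind it:

$$|\mathrm{cor}(X,Y)|\le 1,\qquad \sum_{k=1}^d \mathrm{cor}^2(X_k,Y)\le\lambda_{\max}, \tag{1}$$

where $\lambda_{\max}$ is the largest eigenvalue of the correlation matrix of the features. The first puts all coefficients on one scale. The second shows that at most $\lambda_{\max}/\tau^2$ of them reach level $\tau$, however large $d$ is. Related size bounds are known for generalized linear models (Fan and Song 2010), additive models (Fan, Feng, and Song 2011), and marginal quantile regression (He, Wang, and Hong 2013).

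Model-free screening replaces the Pearson correlation with a coefficient that detects every kind of dependence (Li, Zhong, and Zhu 2012). Li, Yu, and Meng (2023) proposed the sliced-Wasserstein correlation (SWC), which is cheap to compute for multivariate responses. They showed that it equals one for isometric pairs, and is at most the absolute Pearson correlation for standard bivariate normal pairs. They gave no general upper bound. Their sure screening theorem does not bound the size of the selected set, and their rank consistency theorem requires a fixed gap between active and inactive features.

The usual proofs of (1) do not apply to SWC. Distance covariance (Székely, Rizzo, and Bakirov 2007) is a Hilbert norm, whereas the sliced 1-Wasserstein distance is an $L^1$ norm. Moreover, the denominator of SWC becomes small in high dimension, because projections of many distributions are nearly Gaussian. Other transport coefficients lie in $[0,1]$ through the choice of their denominators (Wiesel 2022; Mordant and Segers 2022; Nies, Staudt, and Munk 2025); see Catalano and Lavenant (2025) for a survey. The closest results on normalizing by self-dependency are due to Ansari (2026) and Schrott (2026). They show that monotone couplings are farthest from independence in the unsliced 2-Wasserstein distance, for scalar uniform and scalar standard normal marginals, respectively. We know of no earlier bound on SWC that is uniform in the dimension, and of no Bessel inequality for it.

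We prove both parts of (1) for $\mathrm{SWC}_1$, up to a universal constant. For example, if the features have a Gaussian copula with correlation matrix $\mathbf R$, then

$$\sum_{k=1}^d\mathrm{SWC}_1^2(X_k,\mathbf y)\le C\lambda_{\max}(\mathbf R)$$

for every response $\mathbf y$ in every dimension, with no conditions on scales and none on tails beyond integrability. Both parts fail for every $p>1$, including $p=2$.

Section 2 fixes notation. Section 3 states the inequalities and their limits, Section 4 applies them to screening, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Sliced-Wasserstein Dependency

All random vectors are nonconstant and have a finite moment of the order under discussion. A prime denotes an independent copy, and $Z$ is a standard normal variable. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The $p$-Wasserstein distance between the laws of $U$ and $V$ is $W_p(U,V)$.

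For $\mathbf x\in\mathbb R^{d_x}$ and $\mathbf y\in\mathbb R^{d_y}$, Li, Yu, and Meng (2023) define

$$\mathrm{SWD}_p^p(\mathbf x,\mathbf y)=\mathbb E_{\mathbf a,\mathbf b}\,W_p^p\big(\langle \mathbf a,\mathbf x\rangle+\langle \mathbf b,\mathbf y\rangle,\ \langle \mathbf a,\mathbf x'\rangle+\langle \mathbf b,\mathbf y\rangle\big),$$

$$\mathrm{SWC}_p(\mathbf x,\mathbf y)=\frac{\mathrm{SWD}_p(\mathbf x,\mathbf y)}{\sqrt{\mathrm{SWD}_p(\mathbf x,\mathbf x)\,\mathrm{SWD}_p(\mathbf y,\mathbf y)}}.$$

The direction $(\mathbf a,\mathbf b)$ is uniform on the unit sphere of $\mathbb R^{d_x+d_y}$ and is held fixed inside $W_p$.

Let $D_p$ be defined like $\mathrm{SWD}_p$, with a standard Gaussian vector $(\mathbf g,\mathbf h)$ in place of $(\mathbf a,\mathbf b)$, and put $D=D_1$. By homogeneity, the two differ by a factor depending only on $p$ and $d_x+d_y$. In particular,

$$D(\mathbf x,\mathbf y)\asymp\sqrt{d_x+d_y}\;\mathrm{SWD}_1(\mathbf x,\mathbf y). \tag{2}$$

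### 2.2. The Design Constant

Let $\mathbf x_1,\dots,\mathbf x_d$ be features or groups of features. Their *design constant* $\Lambda$ is the smallest number $\Lambda\ge1$ such that

$$\mathbb E\prod_{k=1}^d f_k(\mathbf x_k)\le\prod_{k=1}^d\big(\mathbb E f_k(\mathbf x_k)^{\Lambda}\big)^{1/\Lambda} \tag{3}$$

for all nonnegative measurable $f_k$. It does not involve the response, and transforming the features separately cannot increase it. Table 1 lists exponents for which (3) is known.

**Table 1.** Upper bounds on the design constant.

| Design | Bound on $\Lambda$ | Reference |
|---|---|---|
| Independent features | $1$ | |
| Functions of the separate coordinates of $N(\mathbf 0,\mathbf R)$, with $\mathbf R$ a correlation matrix | $\lambda_{\max}(\mathbf R)$ | Chen, Dafnis, and Paouris (2015) |
| Functions of independent variables, each of which enters at most $r$ features | $r$ | Finner (1992) |
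| Coordinates of a uniform point on a sphere | $2$ | Carlen, Lieb, and Loss (2004) |
| Arbitrary features | $d$ | Hölder's inequality |

## 3. Inequalities for Sliced-Wasserstein Dependency

We begin with the denominator of SWC. Put

$$s(\mathbf x)=\mathbb E\|\mathbf x-\mathbb E\mathbf x\|,\qquad R=\frac{\|\mathbf x-\mathbb E\mathbf x\|}{s(\mathbf x)},\qquad \mathbf u=\frac{\mathbf x-\mathbb E\mathbf x}{\|\mathbf x-\mathbb E\mathbf x\|},$$

with $\mathbf u=\mathbf 0$ when $R=0$. Define

$$\rho=\mathbb E\frac{(R-1)^2}{R+1},\qquad \varphi=\big(\mathbb E\langle\mathbf u,\mathbf u'\rangle^2\big)^{1/2},\qquad \Theta(\mathbf x)=s(\mathbf x)(\rho+\varphi).$$

Thus $\rho$ measures the fluctuation of the radius, and $\varphi$ is the root mean squared cosine between two independent observations.

**Theorem 1 (Self-dependency).** For every random vector $\mathbf x\in\mathbb R^{d_x}$,

$$\sqrt{d_x}\,\mathrm{SWD}_1(\mathbf x,\mathbf x)\ \asymp\ \mathbb E_{\mathbf g}W_1\big(\langle\mathbf g,\mathbf x-\mathbb E\mathbf x\rangle,\ s(\mathbf x)Z\big)\ \asymp\ \Theta(\mathbf x).$$

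Moreover, $\Theta(\mathbf x)\ge s(\mathbf x)/\sqrt{d_x}$.

**Remark 1.** Self-dependency therefore measures how far the projections of $\mathbf x$ are from Gaussian. That a concentrated radius and small inner products give Gaussian projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). Dümbgen and Del Conte-Zerial (2013) proved a converse. Quantitative versions appear in Reeves (2017) and in Bobkov, Chistyakov, and Götze (2023). Our proof borrows the second-moment method of this literature. The form needed here is two-sided, has no logarithmic loss, and assumes only a first moment.

The next two theorems are the main results.

**Theorem 2 (Cauchy–Schwarz inequality).** There is a universal constant $C$ such that, for all $\mathbf x\in\mathbb R^{d_x}$ and $\mathbf y\in\mathbb R^{d_y}$,

$$\mathrm{SWC}_1(\mathbf x,\mathbf y)\le C\left(\frac{\min\{d_x,d_y\}}{\max\{d_x,d_y\}}\right)^{1/4}\le C.$$

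**Theorem 3 (Bessel inequality).** Let $\mathbf x_k\in\mathbb R^{d_k}$, $k=1,\dots,d$, have design constant $\Lambda$. For every response $\mathbf y\in\mathbb R^{d_y}$,

$$\sum_{k=1}^d\frac{D(\mathbf x_k,\mathbf y)^2}{s(\mathbf x_k)\,s(\mathbf y)}\lesssim\Lambda,\qquad \sum_{k=1}^d\frac{\mathrm{SWC}_1^2(\mathbf x_k,\mathbf y)}{\min\{d_k,d_y\}}\lesssim\Lambda. \tag{4}$$

In particular, $\sum_k\mathrm{SWC}_1^2(X_k,\mathbf y)\lesssim\Lambda$ for scalar features.

**Remark 2.** The bound is attained, up to a constant, for every design $N(\mathbf 0,\mathbf R)$. A standard bivariate normal pair with correlation $r$ has

$$\mathrm{SWD}_1=\sqrt{2/\pi}\;\mathbb E_\theta\big|\sqrt{1+r\sin2\theta}-1\big|\asymp|r|.$$

Taking the standardized first principal component as the response, and using Theorem 3 for the upper bound, gives

$$\sup_{\mathbf y}\sum_{k=1}^d\mathrm{SWC}_1^2(X_k,\mathbf y)\asymp\lambda_{\max}(\mathbf R).$$

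No nonlinear or multivariate response exceeds the best linear one by more than a constant factor.

The following theorem shows that the restrictions in these results are needed.

**Theorem 4 (Sharpness).**

1. There are identically distributed real variables $X,Y$, each taking four values, with $\mathrm{SWC}_1(X,Y)>1$.
2. For each $p>1$ and all large $m$, there are $\mathbf x,\mathbf y\in\mathbb R^m$ with $\mathrm{SWC}_p(\mathbf x,\mathbf y)\ge c_p\,m^{(p-1)/(4p)}(\log m)^{-1/4}$, where $c_p>0$.
3. For each $p>1$ and odd $d$, there are independent binary features and a binary response with $\sum_k\mathrm{SWC}_p^2(X_k,Y)\gtrsim d^{1-1/p}$.
4. The sum $\sum_k\mathrm{SWC}_1^2(X_k,Y)$ is unbounded over pairwise independent designs. Hence Theorem 3 needs more than pairwise independence.

## 4. Model-Free Screening with a Guaranteed Size

### 4.1. Screening by Ranking

Consider scalar features $X_1,\dots,X_d$ and $2n$ independent observations. Split them into two halves, and mark the second with a tilde. We use the estimator $\widehat{\mathrm{SWD}}_1(X_k,\mathbf y)$ of Li, Yu, and Meng (2023). It is the sliced 1-Wasserstein distance between the empirical laws of $\{(X_{ik},\mathbf y_i)\}_{i\le n}$ and $\{(\tilde X_{ik},\mathbf y_i)\}_{i\le n}$. As in their theory, the integral over directions is taken exactly.

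Let $\widehat{\mathcal A}_N$ consist of the $\min\{\lceil N\rceil,d\}$ features with the largest estimates, with ties broken arbitrarily. Let $\mathcal A$ be the set of active features.

### 4.2. Theoretical Results

**Condition A.** There is a constant $M$ such that:

(A1) $s(X_k)=1$ and $\mathbb E\exp(|X_k-\mathbb EX_k|/M)\le2$ for all $k$;

(A2) $s(\mathbf y)\ge1$ and $\mathbb E\|\mathbf y-\mathbb E\mathbf y\|^2\le M^2s(\mathbf y)^2$.

**Condition B.** For some $\tau\in(0,1]$,

$$\min_{k\in\mathcal A}\mathrm{SWD}_1(X_k,\mathbf y)\ge\tau\sqrt{s(\mathbf y)/d_y}.$$

For a fixed response, Condition B is the usual minimum signal condition. By Theorem 1, it holds whenever $s(X_k)=1$ and $\mathrm{SWC}_1(X_k,\mathbf y)\ge C\tau$ for all $k\in\mathcal A$, with $C$ universal. Nothing is assumed about the dependency of the inactive features.

**Theorem 5 (Sure screening with size control).** Assume Conditions A and B. There is $c_M>0$, depending only on $M$, such that

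$$\Pr(\mathcal A\subset\widehat{\mathcal A}_N)\ge1-2d\exp(-c_Mn\tau^2)$$

in each of the following cases, where $C$ is universal.

(I) $N\ge C\Lambda\tau^{-2}$.

(II) The feature vector is log-concave, $\lambda$ is the largest eigenvalue of its covariance matrix, and $N\ge C\lambda\tau^{-2}\log^3(2\lambda/\tau)$.

**Remark 3.** Let $\tau=n^{-a}$ and $\Lambda=O(n^b)$, with $2a+b<1$ and $\log d=o(n^{1-2a})$. Then $O(n^{2a+b})=o(n)$ features suffice. This is the regime obtained by Fan and Lv (2008) for linear models.

The order $\Lambda\tau^{-2}$ is optimal. For integer $\Lambda$, take $\Lambda$ copies of each of $r$ independent standard normal variables, and let the response be the standardized sum. By Remark 2, all $\Lambda r$ features meet the level in Condition B when $r$ is a small multiple of $\tau^{-2}$. Any rule that retains all features at this level must keep order $\Lambda\tau^{-2}$ of them.

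## 5. Conclusion

The sliced-Wasserstein correlation satisfies dimension-free Cauchy–Schwarz and Bessel inequalities exactly at order one. This gives a reason to screen with $p=1$, and it determines how many features to retain. We have not found the best universal constants, or the exact growth rate in Theorem 4(2). We also do not know whether the logarithms in Theorem 5(II) are necessary.

## Appendix: Proofs

All quantities are invariant under translations, so vectors are centered except in the examples of Section A.5. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Covariances of complex variables are bilinear.

### A.1. Two Tools

With the notation of Section 3,

$$\mathbb E\min\{1,(R-1)^2\}\le3\rho,\qquad \mathbb ER\mathbf 1_{\{R>2\}}\le6\rho,\qquad \|\mathbb E\mathbf u\|^2\le2\rho. \tag{5}$$

The first two bounds hold pointwise under the expectation. The third follows from $\mathbb E\mathbf u=\mathbb E[\mathbf u(1-R)]$ and $\mathbb E(R+1)=2$.

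Also $\varphi=\|\mathbb E\mathbf u\mathbf u^\top\|_F$, and this matrix has trace $\Pr(R>0)\ge1-\rho$. Thus $\rho+\varphi\ge d_x^{-1/2}$, which proves the last assertion of Theorem 1.

**A seminorm.** Let $F$ be a square-integrable random element of the Hilbert space $\mathcal H$ of square-integrable functions of $\mathbf g$. Let $[F]_4$ be the Schatten 4-norm of the operator $T_F:\xi\mapsto\mathrm{Cov}(F,\xi)$, from square-integrable random variables to $\mathcal H$. This seminorm vanishes on deterministic elements, and

$$[F]_4^2\le\mathbb E\|F\|_{\mathcal H}^2,\qquad [F]_4^4\le\mathbb E|\langle F,F'\rangle_{\mathcal H}|^2. \tag{6}$$

The first bound compares the Schatten 4-norm with the Hilbert–Schmidt norm. The second is an equality for the uncentered operator, and centering composes that operator with a projection.

Let $G$ be a second such element, a function of $\mathbf h$. Let $e_j$ be orthogonal random variables with $\|e_j\|_2\le1$. Then

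$$\mathbb E_{\mathbf g,\mathbf h}\big|\mathrm{Cov}(F(\mathbf g),G(\mathbf h))\big|^2\le[F]_4^2[G]_4^2,\qquad \sum_j\|\mathrm{Cov}(F,e_j)\|_{\mathcal H}^4\le[F]_4^4. \tag{7}$$

The first bound is Hölder's inequality for Schatten norms. The second bounds the diagonal of $T_F^*T_F$ by its Hilbert–Schmidt norm.

**Hermite expansion.** The next lemma gives the gain that offsets the small denominator of SWC.

**Lemma 1.** Let $s=s(\mathbf x)$ and $\bar{\mathbf x}=\mathbf x\mathbf 1_{\{\|\mathbf x\|\le2s\}}$. For measurable $f:\mathbb R\to\mathbb C$, put $F=f(\langle\mathbf g,\bar{\mathbf x}\rangle)$ and $M_f=\sup_{0\le r\le2s}\|f(rZ)\|_2$. If $M_f<\infty$, then

$$[F]_4^2\lesssim(\rho+\varphi)M_f^2,\qquad \|\mathbb E_{\mathbf x}F-\mathbb Ef(sZ)\|_{\mathcal H}\lesssim(\rho+\varphi)M_f.$$

*Proof.* Scale so that $s=1$, and put $\bar R=R\mathbf 1_{\{R\le2\}}$. By (5), each of $\mathbb E(\bar R-1)^2$, $|\mathbb E\bar R-1|$ and $\|\mathbb E\bar{\mathbf x}\|$ is $O(\rho)$.

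Expand $f(rZ)=\sum_ja_j(r)H_j(Z)$ in orthonormal Hermite polynomials. Then $F=\sum_ja_j(\bar R)H_j(\langle\mathbf g,\mathbf u\rangle)$. Let $F_{\ge j}$ be the sum of the terms of degree at least $j$. Different degrees are orthogonal, and $\mathbb E_{\mathbf g}H_j(\langle\mathbf g,\mathbf u\rangle)H_j(\langle\mathbf g,\mathbf u'\rangle)=\langle\mathbf u,\mathbf u'\rangle^j$ for unit vectors. Hence

$$|\langle F_{\ge j},F'_{\ge j}\rangle_{\mathcal H}|\le M_f^2|\langle\mathbf u,\mathbf u'\rangle|^j,\qquad j=1,2. \tag{8}$$

Write $a_j(r)$ as the integral of $f(t)H_j(t/r)$ against the $N(0,r^2)$ density, and differentiate in $r$. By the Cauchy–Schwarz inequality, the first two derivatives of $a_0$ and $a_1$ are $O(M_f)$ on $[1/2,2]$. Also $|a_j|\le M_f$ on $[0,2]$. Therefore, throughout $[0,2]$,

$$|a_0(r)-a_0(1)|+|a_1(r)-ra_1(1)|\lesssim M_f|r-1|,$$

$$|a_0(r)-a_0(1)-a_0'(1)(r-1)|\lesssim M_f(r-1)^2.$$

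Now (6) and (8) give $[a_0(\bar R)]_4^2\lesssim\rho M_f^2$ and $[F_{\ge1}]_4^2\le\varphi M_f^2$. This proves the first claim.

For the second claim, the term of degree zero is $|\mathbb Ea_0(\bar R)-a_0(1)|\lesssim\rho M_f$. Since $\|\mathbb E[\mathbf u\xi]\|\le\sqrt\varphi\,\|\xi\|_2$ for every $\xi$, the term of degree one has norm

$$\|\mathbb E[\mathbf ua_1(\bar R)]\|\le M_f\|\mathbb E\bar{\mathbf x}\|+\sqrt\varphi\,\|a_1(\bar R)-\bar Ra_1(1)\|_2\lesssim(\rho+\sqrt{\rho\varphi})M_f.$$

Finally, $\|\mathbb E_{\mathbf x}F_{\ge2}\|_{\mathcal H}^2=\mathbb E\langle F_{\ge2},F'_{\ge2}\rangle_{\mathcal H}\le\varphi^2M_f^2$ by (8). ∎

### A.2. Proof of Theorem 1

Scale so that $s(\mathbf x)=1$, and put $\Gamma=\mathbb E_{\mathbf g}W_1(\langle\mathbf g,\mathbf x\rangle,Z)$. By (2), it suffices to prove

$$D(\mathbf x,\mathbf x)\lesssim\Gamma\lesssim\rho+\varphi\lesssim D(\mathbf x,\mathbf x).$$

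*Upper bounds.* Compare both laws in $D(\mathbf x,\mathbf x)$ with $N(0,2)$. Subadditivity of $W_1$ under convolution gives $D(\mathbf x,\mathbf x)\le(2+\sqrt2)\Gamma$.

Replacing $\mathbf x$ by $\bar{\mathbf x}$ changes $\Gamma$ by $O(\rho)$. Apply the second part of Lemma 1 to $f=\mathbf 1_{(t,\infty)}$ for $t>0$, and to $f=\mathbf 1_{(-\infty,t]}$ for $t<0$. In both cases $M_f\le e^{-t^2/16}$. Since $W_1$ is the $L^1$ distance between distribution functions, integration in $t$ gives $\Gamma\lesssim\rho+\varphi$.

*Lower bound by $\rho$.* Use the 1-Lipschitz test function $|t|$ and average over $\mathbf g,\mathbf h$. This gives

$$D(\mathbf x,\mathbf x)\ge\sqrt{\tfrac2\pi}\;\mathbb E\Big[\sqrt{R^2+R'^2}-\frac{R+R'}{\sqrt2}\Big]\gtrsim\mathbb E\frac{(R-R')^2}{R+R'}\ge\rho. \tag{9}$$

The last step is Jensen's inequality in $R'$.

*Lower bound by $\varphi$.* Put $K(\mathbf g,\mathbf h)=\mathrm{Cov}(e^{i\langle\mathbf g,\mathbf x\rangle},e^{-i\langle\mathbf h,\mathbf x\rangle})$. Since $e^{it}$ is 1-Lipschitz, $\mathbb E|K|\le D(\mathbf x,\mathbf x)$. By (5)–(7) and Lemma 1,

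$$\|K\|_2\le[e^{i\langle\mathbf g,\mathbf x\rangle}]_4^2\lesssim[e^{i\langle\mathbf g,\bar{\mathbf x}\rangle}]_4^2+\Pr(R>2)\lesssim\rho+\varphi.$$

Let $\mathbf w=\mathbf xe^{-R^2/2}$, with covariance matrix $\mathbf S$. Gaussian integration gives $\mathbb E[K\,\mathbf g\mathbf h^\top]=\mathbf S$. If $\mathbf S\ne0$, put $q=\mathbf g^\top\mathbf S\mathbf h/\|\mathbf S\|_F$, so that $\mathbb Eq^4\le9$. For every $T>0$ we have $|q|\le T+q^2/T$, and hence

$$\|\mathbf S\|_F=\mathbb E[Kq]\le T\,D(\mathbf x,\mathbf x)+C(\rho+\varphi)/T.$$

The same bound is trivial if $\mathbf S=0$.

Write $\mathbf u=\sqrt e\,\mathbf w+\mathbf v$, where $\|\mathbf v\|\lesssim\min\{1,|R-1|\}$. Then $\mathrm{Cov}(\mathbf u)\preceq2e\mathbf S+2\mathbb E\mathbf v\mathbf v^\top$. By (5), $\varphi\lesssim\|\mathbf S\|_F+\rho$. Together with (9), this yields

$$\rho+\varphi\le C(1+T)D(\mathbf x,\mathbf x)+C(\rho+\varphi)/T.$$

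Taking $T=2C$ completes the proof. ∎

### A.3. Proof of Theorem 2

By (2) and Theorem 1,

$$\mathrm{SWC}_1^2(\mathbf x,\mathbf y)\asymp\frac{\sqrt{d_xd_y}}{d_x+d_y}\cdot\frac{D(\mathbf x,\mathbf y)^2}{\Theta(\mathbf x)\Theta(\mathbf y)}. \tag{10}$$

It remains to prove $D(\mathbf x,\mathbf y)^2\lesssim\Theta(\mathbf x)\Theta(\mathbf y)$. By symmetry and a common scaling, assume $s(\mathbf y)\le s(\mathbf x)=1$.

*Step 1: decomposition.* For a signed measure $\nu$ on $\mathbb R$ of total mass zero, put $\|\nu\|_W=\int|\nu(-\infty,t]|\,dt$. For random signed measures $\alpha,\beta$, put

$$\mathcal C(\alpha,\beta)=\mathbb E[\alpha*\beta]-\mathbb E\alpha*\mathbb E\beta.$$

This map is bilinear and vanishes if either argument is deterministic. With $A=\langle\mathbf g,\mathbf x\rangle$ and $B=\langle\mathbf h,\mathbf y\rangle$,

$$D(\mathbf x,\mathbf y)=\mathbb E_{\mathbf g,\mathbf h}\|\mathcal C(\delta_A-\delta_0,\delta_B-\delta_0)\|_W.$$

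Let $\hat A=A\mathbf 1_{\{\|\mathbf x\|\le2\}}$, and split $\delta_A-\delta_0=\alpha_0+\alpha_1$, where

$$\alpha_0=\delta_{\hat A}-\delta_0,\qquad \alpha_1=\mathbf 1_{\{\|\mathbf x\|>2\}}(\delta_A-\delta_0).$$

Define $\hat B,\beta_0,\beta_1$ from $\mathbf y$ in the same way, also with threshold 2. We bound the four terms $\mathcal C(\alpha_i,\beta_j)$. By (5),

$$\mathbb E\|\mathbf x\|\mathbf 1_{\{\|\mathbf x\|>2\}}\lesssim\Theta(\mathbf x),\qquad \mathbb E\|\mathbf y\|\mathbf 1_{\{\|\mathbf y\|>2s(\mathbf y)\}}\lesssim\Theta(\mathbf y). \tag{11}$$

*Step 2: Fourier estimates.* Suppose $\nu$ has compact support and mass zero, and put $Q(\omega)=\omega^{-1}\int e^{i\omega t}d\nu(t)$. The Cauchy–Schwarz inequality with weight $1+t^2$ and Plancherel's identity give

$$\|\nu\|_W^2\lesssim\int\big(|Q|^2+|\partial_\omega Q|^2\big)\,d\omega. \tag{12}$$

Let $\Phi_\omega(t)=(e^{i\omega t}-1)/\omega$. Then $|\Phi_\omega(t)|\le\min\{|t|,2/|\omega|\}$, and $|\partial_\omega\Phi_\omega(t)|$ is at most $|t|$ times this bound. For $0\le r\le2$, therefore,

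$$\|\Phi_\omega(rZ)\|_2^2+\|\partial_\omega\Phi_\omega(rZ)\|_2^2\lesssim\min\{r^2,\omega^{-2}\}.$$

The right side has integral $4r$ in $\omega$. Both functions vanish at $t=0$, so their values at $\hat B$ split according to whether $\|\mathbf y\|\le2s(\mathbf y)$. Apply Lemma 1 to the first part, and (6) and (11) to the second. We obtain

$$\int\big([\Phi_\omega(\hat B)]_4^2+[\partial_\omega\Phi_\omega(\hat B)]_4^2\big)\,d\omega\lesssim\Theta(\mathbf y). \tag{13}$$

The same estimate holds for $\hat A$ with $\Theta(\mathbf x)$.

*Step 3: the two bounded parts.* For $\nu=\mathcal C(\alpha_0,\beta_0)$, we have $Q(\omega)=\mathrm{Cov}(e^{i\omega\hat A},\Phi_\omega(\hat B))$. Since $s(\mathbf x)=1$, Lemma 1 gives, uniformly in $\omega$,

$$[e^{i\omega\hat A}]_4^2+[\hat Ae^{i\omega\hat A}]_4^2\lesssim\Theta(\mathbf x).$$

By (7), (12) and (13), $\mathbb E_{\mathbf g,\mathbf h}\|\nu\|_W^2\lesssim\Theta(\mathbf x)\Theta(\mathbf y)$.

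*Step 4: one bounded part and one tail.* Fix $\mathbf h$. Let $E=\{\|\mathbf y\|>2\}$, and for $j\in\mathbb Z$ put $E_j=E\cap\{j\le B<j+1\}$ and $p_j=\Pr(E_j)$. Omit indices with $p_j=0$. Then

$$\beta_1=\sum_j\mathbf 1_{E_j}\delta_B-\mathbf 1_E\delta_0.$$

Put $e_j(\omega)=p_j^{-1/2}\mathbf 1_{E_j}e^{i\omega(B-j)}$. Translation by $j$ preserves $\|\cdot\|_W$, so (12) gives

$$\mathbb E_{\mathbf g}\|\mathcal C(\alpha_0,\mathbf 1_{E_j}\delta_B)\|_W\lesssim\sqrt{p_j}\;b_j,$$

where, writing $\Phi=\Phi_\omega(\hat A)$,

$$b_j^2=\int\Big(\|\mathrm{Cov}(\Phi,e_j)\|_{\mathcal H}^2+\|\mathrm{Cov}(\partial_\omega\Phi,e_j)\|_{\mathcal H}^2+\|\mathrm{Cov}(\Phi,\partial_\omega e_j)\|_{\mathcal H}^2\Big)d\omega.$$

Each of the families $(e_j)$ and $(\partial_\omega e_j)$ has disjoint supports and norms at most one. Minkowski's inequality, the second part of (7), and (13) give $(\sum_jb_j^4)^{1/2}\lesssim\Theta(\mathbf x)$. By Hölder's inequality,

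$$\begin{aligned}\sum_j\sqrt{p_j}\,b_j&\le\Big(\sum_jp_j(1+|j|)\Big)^{1/2}\Big(\sum_j(1+|j|)^{-2}\Big)^{1/4}\Big(\sum_jb_j^4\Big)^{1/4}\\&\lesssim\big(\Theta(\mathbf x)\,\mathbb E(2+|B|)\mathbf 1_E\big)^{1/2}.\end{aligned}$$

The same argument with a single cell bounds the contribution of $\mathbf 1_E\delta_0$ by $C(\Theta(\mathbf x)\Pr(E))^{1/2}$. Averaging over $\mathbf h$ and using (11), we get

$$\mathbb E_{\mathbf g,\mathbf h}\|\mathcal C(\alpha_0,\beta_1)\|_W\lesssim\sqrt{\Theta(\mathbf x)\Theta(\mathbf y)}.$$

This step used only (11) and (13), which hold for both vectors. It therefore bounds $\mathcal C(\alpha_1,\beta_0)$ as well.

*Step 5: the two tails.* For real $a,b$,

$$\|(\delta_a-\delta_0)*(\delta_b-\delta_0)\|_W=2\min\{|a|,|b|\}\le2\sqrt{|ab|}.$$

Apply this to both terms of $\mathcal C(\alpha_1,\beta_1)$. The Cauchy–Schwarz inequality and (11) again give the bound $C\sqrt{\Theta(\mathbf x)\Theta(\mathbf y)}$. ∎

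### A.4. Proof of Theorem 3

We first extend Nemirovski's inequality to dependent features. The truncation follows the argument for independent summands in Dümbgen et al. (2010).

**Lemma 2.** Let $\xi_{kj}$, $j=1,\dots,J$ with $J\ge2$, be functions of $\mathbf x_k$. Suppose $|\xi_{kj}|\le F_k$, where $F_k$ is a bounded function of $\mathbf x_k$. Then

$$\Big\|\max_{j\le J}\Big|\sum_k(\xi_{kj}-\mathbb E\xi_{kj})\Big|\Big\|_2\lesssim\Big(\Lambda\log J\sum_k\mathbb EF_k^2\Big)^{1/2}.$$

*Proof.* Assume $\sum_k\mathbb EF_k^2=1$, and put $b=(\Lambda\log J)^{-1/2}$. Split each $\xi_{kj}$ according to whether $F_k>b$.

Let $\eta_k=F_k\mathbf 1_{\{F_k>b\}}$. Apply (3) to $e^{t(\eta_k-\mathbb E\eta_k)}$ and expand to second order in $t$. This gives $\mathrm{Var}(\sum_k\eta_k)\le\Lambda\sum_k\mathrm{Var}\,\eta_k\le\Lambda$. Also $\sum_k\mathbb E\eta_k\le1/b$. The centered large parts are bounded, uniformly in $j$, by $\sum_k(\eta_k+\mathbb E\eta_k)$. Its $L^2$ norm is at most $2/b+\sqrt\Lambda$.

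Let $S_j$ be the sum of the centered small parts. Each summand is at most $2b$ in absolute value, and their variances sum to at most one. Take $t=1/(2b\Lambda)$. By (3) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\pm tS_j}\le e^{\Lambda t^2}=J^{1/4}.$$

Thus $\mathbb E\exp(t\max_j|S_j|)\le2J^{5/4}$, and $\|\max_j|S_j|\|_2\lesssim t^{-1}\log J\lesssim\sqrt{\Lambda\log J}$. ∎

**Lemma 3.** Let $U_k$ be a centered real function of $\mathbf x_k$, and let $V$ be any centered real variable. Put $w_k=W_1(U_k+V,U_k'+V)$. Then

$$\sum_k\frac{w_k^2}{\mathbb E|U_k|}\lesssim\Lambda\,\mathbb E|V|.$$

*Proof.* Choose a 1-Lipschitz $f_k$ with $w_k=\mathbb Ef_k(U_k+V)-\mathbb Ef_k(U_k'+V)$. Put

$$\psi_k(u,z)=f_k(u+z)-f_k(u)-f_k(z)+f_k(0).$$

Then $\psi_k(u,0)=0$ and $|\psi_k(u,z)-\psi_k(u,\tilde z)|\le2\min\{|u|,|z-\tilde z|\}$. For constants $c_k\ge0$, define the continuous process

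$$S(z)=\sum_kc_k\big[\psi_k(U_k,z)-\mathbb E\psi_k(U_k,z)\big].$$

Terms that depend on only one variable cancel, so

$$\sum_kc_kw_k=\mathbb ES(V)\le\sqrt{\mathbb E|V|}\;\Big\|\sup_{z\ne0}\frac{|S(z)|}{\sqrt{|z|}}\Big\|_2. \tag{14}$$

We bound the supremum by chaining (Dudley 1967). Put $v(r)^2=\sum_kc_k^2\,\mathbb E\min\{|U_k|,r\}^2$. Summing two geometric series gives

$$\sum_{r\in2^{\mathbb Z}}\frac{v(r)^2}{r}\le4\sum_kc_k^2\,\mathbb E|U_k|.$$

For $L\in2^{\mathbb Z}$, take nets of $[-L,L]$ with covering radius $L2^{-i}$ and $O(2^i)$ points, starting from $\{0\}$ at $i=0$. Link each point at level $i+1$ to a nearest point at level $i$. Lemma 2, applied to the links of each level, gives

$$\Big\|\sup_{|z|\le L}|S(z)|\Big\|_2\lesssim\sum_{i\ge0}\sqrt{\Lambda(i+1)}\;v(L2^{-i}).$$

Now $\sup_zS(z)^2/|z|\le2\sum_LL^{-1}\sup_{|z|\le L}S(z)^2$. By Minkowski's inequality over $L$,

$$\begin{aligned}\Big\|\sup_{z\ne0}\frac{|S(z)|}{\sqrt{|z|}}\Big\|_2&\lesssim\sqrt\Lambda\sum_{i\ge0}\sqrt{i+1}\,2^{-i/2}\Big(\sum_{r\in2^{\mathbb Z}}\frac{v(r)^2}r\Big)^{1/2}\\&\lesssim\Big(\Lambda\sum_kc_k^2\,\mathbb E|U_k|\Big)^{1/2}.\end{aligned}$$

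Insert this in (14) and take $c_k=w_k/\mathbb E|U_k|$. ∎

To prove Theorem 3, fix independent Gaussian directions $\mathbf g_1,\dots,\mathbf g_d,\mathbf h$. Apply Lemma 3 with $U_k=\langle\mathbf g_k,\mathbf x_k\rangle$ and $V=\langle\mathbf h,\mathbf y\rangle$. The averages of $\mathbb E|U_k|$ and $\mathbb E|V|$ over the directions are $\sqrt{2/\pi}\,s(\mathbf x_k)$ and $\sqrt{2/\pi}\,s(\mathbf y)$. The Cauchy–Schwarz inequality over the directions gives

$$D(\mathbf x_k,\mathbf y)^2\le s(\mathbf x_k)\,\mathbb E_{\mathbf g_k,\mathbf h}\big[w_k^2/\mathbb E|U_k|\big].$$

Summing over $k$ proves the first inequality in (4). By (10) and the last assertion of Theorem 1,

$$\mathrm{SWC}_1^2(\mathbf x_k,\mathbf y)\lesssim\frac{d_kd_y}{d_k+d_y}\cdot\frac{D(\mathbf x_k,\mathbf y)^2}{s(\mathbf x_k)s(\mathbf y)},$$

which proves the second. ∎

### A.5. Proof of Theorem 4

*Part 1.* Let $(X,Y)$ take each of the values

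$$(x_1,y_1)=(1+\eta,1-\eta),\quad (x_2,y_2)=(1-\eta,1+\eta),\quad (x_3,y_3)=(1/\eta,1/\eta)$$

with probability $\varepsilon$, and the value $(0,0)$ otherwise. The marginals agree, so it suffices to show $\mathrm{SWD}_1(X,Y)>\mathrm{SWD}_1(X,X)$.

Put $\chi(s,t)=(\delta_s-\delta_0)*(\delta_t-\delta_0)$. For fixed $\eta$, the slice of $(X,Y)$ in direction $(a,b)$ equals

$$\varepsilon\Big\|\sum_{i=1}^3\chi(ax_i,by_i)\Big\|_W+O(\varepsilon^2),$$

uniformly in the direction. For $(X,X)$, replace $y_i$ by $x_i$. Let $\Delta_\eta(a,b)$ be the first norm minus the second. The third summands agree, so $|\Delta_\eta|\lesssim\eta$ uniformly. Fix a direction with $ab\ne0$ and $|a|\ne|b|$, and let $\eta$ be small.

If $ab<0$, each summand has a distribution function that is nonpositive to the left of zero and nonnegative to the right. The norms add, and $\Delta_\eta=0$.

If $ab>0$, assume by symmetry that $a>b>0$. For $s>t>0$, the distribution function of $\chi(s,t)$ is $\mathbf 1_{[0,t)}-\mathbf 1_{[s,s+t)}$, which has integral zero. The third distribution function equals one on the supports of the first two. Hence the norm is $2b/\eta$ plus twice the length of the overlap of the negative parts of the first two. That length is $b-\eta(2a-b)$ for $(X,Y)$ and $b-\eta(2a+b)$ for $(X,X)$. Thus $\Delta_\eta=4\eta b$.

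By dominated convergence, $\eta^{-1}\mathbb E_{a,b}\Delta_\eta$ has a positive limit. Choose $\eta$ small, and then $\varepsilon$ small.

*Part 2.* Constants here may depend on $p$. Put $\varepsilon=m^{-1/2}$ and $L=4\sqrt{\log(1/\varepsilon)}$. Let $E$ be an event of probability $\varepsilon$, independent of $\mathbf z\sim N(\mathbf 0,I_m/m)$. Define

$$\mathbf x=L\mathbf 1_E\,(1,0,\dots,0),\qquad \mathbf y=\mathbf 1_{E^c}\,\mathbf z.$$

Directly, $D_p(\mathbf x,\mathbf x)\lesssim L\varepsilon^{1/p}$.

The laws in $D_p(\mathbf y,\mathbf y)$ depend on the directions only through $m^{-1/2}(\|\mathbf g+\mathbf h\|,\|\mathbf g\|,\|\mathbf h\|)$. Replacing this triple by $(\sqrt2,1,1)$ changes $D_p$ by $O(m^{-1/2})$. The two resulting laws are symmetric. For $t\ge0$, their upper tails lie between $(1-2\varepsilon)\Pr(\sqrt2Z>t)$ and $\Pr(\sqrt2Z>t)$. The normal hazard rate is bounded below on $[0,\infty)$, so both quantile functions are uniformly within $O(\varepsilon)$ of that of $\sqrt2Z$. Hence $D_p(\mathbf y,\mathbf y)\lesssim\varepsilon$.

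For $D_p(\mathbf x,\mathbf y)$, consider directions with $g_1\ge1$ and $1/2\le m^{-1/2}\|\mathbf h\|\le2$. These have probability bounded below. The projected joint law puts mass at most $\Pr(2Z>L)\le\varepsilon^2$ on $(g_1L,\infty)$. The projected product law puts mass at least $\varepsilon(1-\varepsilon)\Pr(Z>2)$ on $[g_1L+1,\infty)$. For large $m$, mass of order $\varepsilon$ must therefore move a distance of at least one. So $D_p(\mathbf x,\mathbf y)\gtrsim\varepsilon^{1/p}$.

The dimensions are equal, so the factors relating $D_p$ to $\mathrm{SWD}_p$ cancel. We obtain $\mathrm{SWC}_p\gtrsim\varepsilon^{-(p-1)/(2p)}L^{-1/2}$, as claimed.

*Part 3.* Let $X,Y$ be uniform signs with correlation $r\ge0$. In direction $(a,b)$, monotone transport moves mass $r/2$ a distance $2\min\{|a|,|b|\}$. Thus $\mathrm{SWC}_p(X,Y)=r^{1/p}$. Take independent uniform signs $X_k$ and $Y=\mathrm{sign}(\sum_kX_k)$. Every feature then has $r=d^{-1}\mathbb E|\sum_kX_k|\gtrsim d^{-1/2}$.

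*Part 4.* Let $Y$ be uniform on $[0,1]$, with binary digits $\epsilon_1,\epsilon_2,\ldots$ coded as signs. For each nonempty $S\subset\{1,\dots,J\}$, put $j=\max S$ and $X_S=2^{-j}\prod_{i\in S}\epsilon_i$. These features are pairwise independent.

Let $|c|\le1/10$, and let $t$ lie in the middle half of a dyadic subinterval of $[0,1]$ of length $2^{-j}$. The distribution functions of $Y+cX_S$ and $Y+cX_S'$ differ at $t$ by $|c|2^{-j}$. Hence $\mathrm{SWD}_1(X_S,Y)\gtrsim2^{-j}$. Since $\mathrm{SWD}_1(X_S,X_S)\lesssim2^{-j}$, we get $\mathrm{SWC}_1^2(X_S,Y)\gtrsim2^{-j}$. There are $2^{j-1}$ sets with maximum $j$, so the sum is at least of order $J$. ∎

### A.6. Proof of Theorem 5

Write $s=s(\mathbf y)$ and $D_k=D(X_k,\mathbf y)$. Let $\hat D_k$ be the estimate multiplied by the common factor in (2). Condition B gives $D_k\ge3t$ on $\mathcal A$, where $t=c_0\tau\sqrt s$ and $c_0\in(0,1]$ is universal. Let $\mathcal K=\{k:D_k\ge t\}$ and $K=|\mathcal K|$. We may assume $K\ge1$.

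*Step 1: $K\le N$.* In case (I), Theorem 3 gives $Kt^2\lesssim\Lambda s$, as required.

In case (II), the subvector $(X_k)_{k\in\mathcal K}$ is log-concave. We use two published results.

- A log-concave law on $\mathbb R^K$ whose covariance has norm at most $\lambda$ has Poincaré constant at most $C\lambda\log(2K)$ (Klartag 2023).
- Under a Poincaré inequality with constant $P$, every 1-Lipschitz $f$ satisfies $\mathbb E\exp\big(|f-\mathbb Ef|/(C\sqrt P)\big)\le2$ (Gromov and Milman 1983).

Put $\sigma=C\sqrt{\lambda\log(2K)}$ with $C$ large. Fix a direction $(g,\mathbf h)$ with $g\neq 0$, and let $f_k$ be optimal 1-Lipschitz test functions for the corresponding slices. Define

$$S(z)=K^{-1/2}\sum_{k\in\mathcal K}\big[f_k(gX_k+z)-\mathbb Ef_k(gX_k+z)\big].$$

This is $|g|$-Lipschitz in the features and $2\sqrt K$-Lipschitz in $z$. The variable

$$\Xi=\sum_{j\in\mathbb Z}(1+|j|)^{-2}\exp\Big(\frac{|S(j/\sqrt K)|}{|g|\sigma}\Big)$$

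has expectation $O(1)$. Rounding $z$ to the grid gives

$$|S(z)|\le2+|g|\sigma\big[\log\Xi+2\log(2+\sqrt K|z|)\big].$$

Set $z=\langle\mathbf h,\mathbf y\rangle$, take expectations, and average over directions. Jensen's inequality and $s\ge1$ give

$$\sqrt K\,t\le K^{-1/2}\sum_{k\in\mathcal K}D_k\lesssim\sigma\log(2+\sqrt Ks)\lesssim\sqrt{\lambda s}\,\log^{3/2}(2K).$$

Here $\lambda\ge1$ by (A1). Thus $K/\log^3(2K)\lesssim\lambda\tau^{-2}$, and $K\le N$.

*Step 2: estimation error.* Fix $k$. In the space $L^1$ of functions of $(g,\mathbf h,z)$, with Gaussian measure in $(g,\mathbf h)$ and Lebesgue measure in $z$, define

$$\xi_i=\mathbf 1_{\{gX_{ik}+\langle\mathbf h,\mathbf y_i\rangle\le z\}}-\mathbf 1_{\{g\tilde X_{ik}+\langle\mathbf h,\mathbf y_i\rangle\le z\}}.$$

These are independent and identically distributed, with $\|\xi_i\|_{L^1}\le|X_{ik}-\tilde X_{ik}|$. Moreover,

$$|\hat D_k-D_k|\le T_k:=\Big\|n^{-1}\sum_i\xi_i-\mathbb E\xi_1\Big\|_{L^1}.$$

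Bound the pointwise mean absolute error by $(\mathbb E\xi_1^2/n)^{1/2}$, and use the Cauchy–Schwarz inequality with weight $(1+|z|/s)^{3/2}$. This gives

$$(\mathbb ET_k)^2\le\frac{4s}n\,\mathbb E\Big[|g|\,|X_k-X_k'|\Big(1+\frac{|g|(|X_k|+|X_k'|)+|\langle\mathbf h,\mathbf y\rangle|}s\Big)^{3/2}\Big]\le\frac{C_Ms}n.$$

The last step uses Condition A and Hölder's inequality with exponents $4$ and $4/3$.

For concentration we use the martingale method of Yurinskii (1976). Replacing $\xi_i$ by $\xi_i'$ changes $T_k$ by at most $\|\xi_i-\xi_i'\|_{L^1}/n$. By symmetrization and (A1), each Doob martingale difference of $T_k$ has conditional moment generating function at most

$$\mathbb E\cosh\big(\theta\|\xi_1-\xi_1'\|_{L^1}/n\big)\le\exp(C_M\theta^2/n^2),\qquad|\theta|\le c_Mn.$$

Therefore $\Pr(T_k>\mathbb ET_k+c_0\tau/2)\le\exp(-c_Mn\tau^2)$.

If $n\tau^2$ exceeds a constant depending on $M$, then $\mathbb ET_k\le t/2$. Since $c_0\tau\le t$, a union bound gives $\max_kT_k\le t$ with the stated probability. For smaller $n\tau^2$, the probability bound is trivial after decreasing $c_M$.

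*Step 3: ranking.* On the event $\max_kT_k\le t$, every active feature has $\hat D_k\ge2t$. Every feature with $\hat D_k\ge2t$ belongs to $\mathcal K$, and $K\le N$. Hence $\mathcal A\subset\widehat{\mathcal A}_N$. ∎
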